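# A short proof of hidden convexity for optimization problems with columnwise bilinear terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorissen, den Hertog and Reusken showed that a substitution turns a class of problems with bilinear terms into convex problems. In this class, real-valued convex functions act on nonnegative combinations of variable columns, and each function is nondecreasing or has affine columns. A column whose multiplier can vanish must have a nonempty bounded parameter set. We give a self-contained proof of this theorem that uses only the definition of convexity and the continuity of convex functions on the real line. The idea is to prove equivalence before convexity. One inequality shows that the substitution is onto, after which convexity follows by averaging columns in the original variables. No theory of perspective functions or recession cones is needed. We also show that nonemptiness, which the original statement leaves implicit, cannot be omitted.

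**Keywords:** hidden convexity; bilinear terms; variable coefficients; perspective function

**MSC classification:** 90C25, 90C30

## 1 Introduction

A change of variables can reveal that a nonconvex problem is a convex one in disguise. An early example is linear programming with variable coefficients (Dantzig 1963, Ch. 22), where the product of a multiplier $x\ge 0$ and a variable column $z$ can be treated as a new variable $y=xz$. The same substitution is used in disjunctive optimization (Ceria and Soares 1999, Stubbs and Mehrotra 1999) and in robust optimization (Gorissen et al. 2014, Zhen et al. 2021). Gorissen et al. (2022, Thm. 1) show that it is exact for a general class of nonlinear problems, and apply it to robust and inverse optimization. In this paper we simplify the proof of that theorem.

The difficulty is visible in the toy problem

$$\text{(T)}\qquad \min_{x\ge 0,\ z\in\mathbb R}\ \left\{x+e^{z^2x}\ :\ zx\ge 1,\ \ z^2-4\le 0\right\},$$

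which the substitution turns into

$$\min_{x\ge 0,\ y\in\mathbb R}\ \left\{x+e^{y^2/x}\ :\ y\ge 1,\ \ y^2/x-4x\le 0\right\}.$$

Points with $x=0$ and $y\neq 0$ have no counterpart in (T). At these points the new functions are defined as limits, and may be infinite. The proof of Gorissen et al. (2022) deals with them through two auxiliary results:

1. **Convexity up to the boundary.** The perspective of a convex function, extended to $x=0$ by a limit, is jointly convex. This gives convexity of the new problem.

2. **A lemma on bounded sets.** If $z$ ranges over a bounded set, then the new constraints force $y=0$ when $x=0$ (Gorissen et al. 2014, Lemma 1). This gives equivalence of the two problems.

Our contributions are the following:

1. We prove equivalence first, from a single instance of the definition of convexity. This replaces the second result and does not use the first.

2. We deduce convexity from equivalence. The troublesome points are gone by then, so the first result drops out of the proof.

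We keep the assumptions of the original theorem, stated as (A) and (B) below. The only change is that we read "bounded" as "nonempty and bounded", since the statement is false otherwise (Example 1).

**Notations.**

We write $[n]=\{1,\dots,n\}$. Inequalities between vectors, and convexity of vector-valued functions, are understood componentwise.

The *perspective* of a convex function $\varphi:\mathbb R^r\to\mathbb R$ is $x\varphi(y/x)$, for $x\ge0$ and $y\in\mathbb R^r$. As in Gorissen et al. (2022), its value at $x=0$ is

$$0\varphi(y/0)=\lim_{t\downarrow 0}t\varphi(y/t).$$

The limit exists in $(-\infty,+\infty]$, because the difference quotient $t(\varphi(y/t)-\varphi(0))$ does not decrease as $t\downarrow0$.

## 2 General Framework and Proof

We consider the problem

$$
\begin{aligned}
\text{(HC)}\quad \min_{x\in\mathbb R^n_+,\ z^k\in\mathbb R^{r_k}}\quad & f_0\Big(\sum_{k\in[n]}x_k\,a^{0k}(z^k)+b^0(z^{n+1})\Big)\\
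\text{s.t.}\quad & f_i\Big(\sum_{k\in[n]}x_k\,a^{ik}(z^k)+b^i(z^{n+1})\Big)\le 0 && \forall i\in[I]\\
& g_{kl}(z^k)\le 0 && \forall k\in[n+1]\ \ \forall l\in[L_k]\\
& h_j(x)\le 0 && \forall j\in[J].
\end{aligned}
$$

Throughout, the functions $f_i:\mathbb R^m\to\mathbb R$, $a^{ik}:\mathbb R^{r_k}\to\mathbb R^m$, $b^i:\mathbb R^{r_{n+1}}\to\mathbb R^m$, $g_{kl}:\mathbb R^{r_k}\to\mathbb R$ and $h_j:\mathbb R^n\to\mathbb R$ are convex. The last two groups of constraints describe the convex set $Z=X\times S_1\times\dots\times S_{n+1}$, where

$$X=\{x\in\mathbb R^n_+: h_j(x)\le0\ \ \forall j\in[J]\},\qquad S_k=\{z\in\mathbb R^{r_k}: g_{kl}(z)\le 0\ \ \forall l\in[L_k]\}.$$

Two examples with a single column show why an assumption on $S_k$ is needed when $x_k$ can vanish.

**Example 1** *Let $g(z)=z^2+1$. The set $\{z:g(z)\le 0\}$ is empty, and hence bounded. Yet $(x,y)=(0,0)$ satisfies $xg(y/x)\le0$. The substitution can therefore turn an infeasible problem into a feasible one.*

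**Example 2** *Let $g(z)=-z$, so that $\{z:g(z)\le 0\}$ is unbounded. The constraints $g(z)\le0$, $x=0$ and $zx\ge1$ are inconsistent. After the substitution they read $-y\le 0$, $x=0$ and $y\ge 1$, and $(x,y)=(0,1)$ satisfies them.*

We now state and prove the theorem.

**Theorem 1** (Gorissen et al. 2022) *Suppose that:*

*(A) for each $k\in[n]$, either $x_k>0$ for all $x\in X$, or $S_k$ is nonempty and bounded;*

*(B) for each $i\in\{0\}\cup[I]$, either (i) $a^{i1},\dots,a^{in}$ and $b^i$ are affine, or (ii) $f_i$ is nondecreasing in each argument.*

*Then the substitution $y^k=x_kz^k$, $k\in[n]$, preserves objective values and maps the feasible set of (HC) onto the feasible set of*

$$
\begin{aligned}
\text{(C)}\quad \min_{x\in X,\ y^k\in\mathbb R^{r_k},\ z^{n+1}\in S_{n+1}}\quad & f_0\Big(\sum_{k\in[n]}x_k\,a^{0k}\Big(\frac{y^k}{x_k}\Big)+b^0(z^{n+1})\Big) && && (1)\\
\text{s.t.}\quad & f_i\Big(\sum_{k\in[n]}x_k\,a^{ik}\Big(\frac{y^k}{x_k}\Big)+b^i(z^{n+1})\Big)\le 0 && \forall i\in[I] && (2)\\
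& x_k\,g_{kl}\Big(\frac{y^k}{x_k}\Big)\le 0 && \forall k\in[n]\ \ \forall l\in[L_k]. && (3)
\end{aligned}
$$

*Moreover, (C) is a convex problem: the set $D$ defined by $x\in X$, $z^{n+1}\in S_{n+1}$ and (3) is convex, and the functions in (1) and (2) are finite and convex on $D$.*

**Proof.** Denote the substitution by $T(x,z)=(x,x_1z^1,\dots,x_nz^n,z^{n+1})$.

*Equivalence.* If $y^k=x_kz^k$, then $x_k\varphi(y^k/x_k)=x_k\varphi(z^k)$ for $\varphi=g_{kl}$ and for $\varphi=a^{ik}$. This includes the case $x_k=0$, where $y^k=0$ and both sides are zero. So $T$ maps $Z$ into $D$ and preserves the argument of every $f_i$. It remains to show that $T(Z)=D$.

Given a point of $D$ and $k\in[n]$, we need $z^k\in S_k$ with $y^k=x_kz^k$. If $x_k>0$, take $z^k=y^k/x_k$. If $x_k=0$, then $S_k$ is nonempty and bounded by (A). For $z\in S_k$, $l\in[L_k]$ and $0<t<1$, convexity gives

$$g_{kl}\big((1-t)z+y^k\big)\ \le\ (1-t)\,g_{kl}(z)+t\,g_{kl}(y^k/t). \tag{4}$$

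Let $t\downarrow0$. The left side tends to $g_{kl}(z+y^k)$ by continuity. On the right, the first term is nonpositive, and the second has a nonpositive limit by (3). Thus $z\in S_k$ implies $z+y^k\in S_k$. The bounded set $S_k$ then contains $z,\ z+y^k,\ z+2y^k,\dots$, so $y^k=0$, and any $z^k\in S_k$ will do.

*Convexity.* By the first part, any two points of $D$ are of the form $T(x,z)$ and $T(\hat x,\hat z)$ with $(x,z),(\hat x,\hat z)\in Z$. We treat $b^i$ as one more column, by setting $a^{i,n+1}=b^i$ and $x_{n+1}=\hat x_{n+1}=1$. Let $\lambda,\mu>0$ with $\lambda+\mu=1$, and define for $k\in[n+1]$

$$\bar x_k=\lambda x_k+\mu\hat x_k,\qquad \bar z^k=\frac{\lambda x_k}{\bar x_k}\,z^k+\frac{\mu\hat x_k}{\bar x_k}\,\hat z^k .$$

If $\bar x_k=0$, then $x_k=\hat x_k=0$, and we take $\bar z^k=z^k$. Since $X$ and the sets $S_k$ are convex, $(\bar x,\bar z)\in Z$. By construction,

$$T(\bar x,\bar z)=\lambda T(x,z)+\mu T(\hat x,\hat z),$$

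so $D$ is convex. Convexity of $a^{ik}$ gives

$$\bar x_k\,a^{ik}(\bar z^k)\ \le\ \lambda x_k\,a^{ik}(z^k)+\mu\hat x_k\,a^{ik}(\hat z^k), \tag{5}$$

with equality in case (i). Let $u,\hat u,\bar u\in\mathbb R^m$ be the arguments of $f_i$ at the three points, which are the same in (HC) and (C). Summing (5) over $k\in[n+1]$ yields $\bar u\le\lambda u+\mu\hat u$, again with equality in case (i). In both cases of (B), therefore,

$$f_i(\bar u)\ \le\ f_i(\lambda u+\mu\hat u)\ \le\ \lambda f_i(u)+\mu f_i(\hat u). \tag{6}$$

■

In particular, the two problems have the same optimal value. An optimal solution of (C) gives one of (HC) by taking $z^k=y^k/x_k$ if $x_k>0$, and any $z^k\in S_k$ otherwise.

**Remark 1** Values outside $D$ do not affect problem (C), but the functions in (1)–(3) are convex there too. For any convex $\varphi:\mathbb R^r\to\mathbb R$ and scalars $x,\hat x>0$, inequality (5), written for $\varphi$ at $y/x$ and $\hat y/\hat x$, reads

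$$(\lambda x+\mu\hat x)\,\varphi\Big(\frac{\lambda y+\mu\hat y}{\lambda x+\mu\hat x}\Big)\le\lambda x\,\varphi\Big(\frac yx\Big)+\mu\hat x\,\varphi\Big(\frac{\hat y}{\hat x}\Big),$$

with equality if $\varphi$ is affine. Adding $t>0$ to $x$ and $\hat x$ and letting $t\downarrow0$ extends this to $x,\hat x\ge0$, which settles (3). For (1) and (2), read $f_i$ as $+\infty$ when one of its arguments is $+\infty$. If $u$ or $\hat u$ has an infinite component there is nothing to prove. Otherwise $\bar u$ is finite and (6) holds as before.

## 3 Comparison with Existing Proofs

We first describe what the proof removes, and then what it owes to earlier work.

**Advantages of proving equivalence first.** The proof of Gorissen et al. (2022) is short because it cites the two results listed in the introduction. The gain here is in the complete argument, with those results counted.

Convexity up to the boundary is usually proved by identifying the epigraph of the perspective with the closed cone generated by the epigraph of the function. This brings in the recession cone (Rockafellar 1970, §8; Combettes 2018, Prop. 2.3). Alternatively, the boundary value is expressed through the conjugate function (Zhen et al. 2021, Def. 4).

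The lemma on bounded sets has two standard derivations. One builds on the previous result: the extended perspective is convex and positively homogeneous, so the solutions $(x,y)=(1,z)$ and $(0,y)$ of (3) may be added. The other identifies the limit with the recession function, passes to the recession cones of the level sets, intersects these, and invokes boundedness (Rockafellar 1970, Cor. 8.5.2, Thm. 8.7, Cor. 8.3.3 and Thm. 8.4).

In our proof, inequality (4) applies convexity of $g_{kl}$ before the limit is taken, so the limit enters only through its definition. After that step, all remaining points come from $Z$. The perspective of $a^{ik}$ is never evaluated at a point with $x_k=0$ and $y^k\ne0$, and $f_i$ never receives an infinite argument.

The proof also separates the roles of the two assumptions. Its second part shows, under (B) alone, that (HC) becomes a convex problem over $T(Z)$. Assumption (A) is used once, to show that the constraints of (C) describe this set exactly.

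**Origin of the ingredients.** The theorem and the reformulation are due to Gorissen et al. (2022), and the exclusion of $y^k\neq0$ by boundedness is the content of Gorissen et al. (2014, Lemma 1). Neither of our two inequalities is new in itself.

The limit of (4) is the classical bound of a convex function by its recession function (Rockafellar 1970, Cor. 8.5.1). Giving a vanishing weight to a distant point is the usual way to produce a recession direction of a set. Bauschke et al. (2022, Fact 2.1 and Cor. 2.5) state the corresponding results for sets, including an analogue of $T(Z)=D$.

The weighted average in (5) is how columns are merged in generalized linear programming (Dantzig 1963, Ch. 22), and it is the elementary proof that the perspective is convex for $x>0$. Stubbs and Mehrotra (1999) already work with the perspective on the cone over a bounded set, with value zero at the apex.

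What we add is that these two inequalities, used in this order, prove the whole theorem without auxiliary results.

## References

H. H. Bauschke, T. Bendit, and H. Wang. The homogenization cone: polar cone and projection. arXiv:2206.02694, 2022.

S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86(3):595–614, 1999.

P. L. Combettes. Perspective functions: properties, constructions, and examples. *Set-Valued and Variational Analysis*, 26(2):247–264, 2018.

G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, Princeton, NJ, USA, 1963.

B. L. Gorissen, J. P. C. Blanc, D. den Hertog, and A. Ben-Tal. Deriving robust and globalized robust solutions of uncertain linear programs with general convex uncertainty sets. *Operations Research*, 62(3):672–679, 2014.

B. L. Gorissen, D. den Hertog, and M. Reusken. Hidden convexity in a class of optimization problems with bilinear terms. Preprint, Optimization Online, 2022. Revised version in *Operations Research*, doi:10.1287/opre.2022.0383. Our comments on the statement and its proof refer to the preprint.

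R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ, USA, 1970.

R. A. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Mathematical Programming*, 86(3):515–532, 1999.

J. Zhen, D. Kuhn, and W. Wiesemann. Mathematical foundations of robust and distributionally robust optimization. arXiv:2105.00760v1, 2021. Later titled: A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle.
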